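# Attainable rates in functional partial linear modeling: an entropy criterion for every known design

Claude

*Autonomous unpublished manuscript*

**Abstract** The semi-functional partial linear model is studied for an arbitrary known distribution of the curve on a separable semi-metric space. The regression operators are bounded and Hölder of order $\alpha\le1$, and the conditional law of the scalar covariates may depend on the curve. The minimax error for the linear parameter is bounded on both sides through one entropy function, with constants that depend neither on the space nor on the distribution. For rates with $r_{n^2}\asymp r_n$, such as powers of $1/\log n$, this gives an equivalence: the linear parameter can be estimated at rate $r_n$ if and only if the operator can be estimated, in probability, at rate $\sqrt{r_n}$. All other rates, including root-$n$, are determined up to logarithmic factors. For curves whose law is equivalent to Wiener measure, with any $L^q$ norm or the uniform norm, the optimal rate is $(\log n)^{-3\alpha}$. Small ball probabilities cannot replace the entropy: for $\alpha=1$ they can be arbitrarily small while root-$n$ estimation remains possible.

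**Keywords** Functional data analysis · Partial linear regression · Minimax rate · Metric entropy · Semi-parametrics

## 1 Introduction

We consider the semi-functional partial linear regression model of Aneiros-Pérez and Vieu (2006),

$$Y=\mathbf X^T\boldsymbol\beta+m(\zeta)+\varepsilon. \tag{1.1}$$

Here $\mathbf X=(X_1,\dots,X_p)^T$ is a vector of real covariates, and the curve $\zeta$ has law $\mu$, called the design, on a separable semi-metric space $(\mathcal F,d)$. The vector $\boldsymbol\beta$ and the operator $m$ are unknown.

The model is used in the hope that $\boldsymbol\beta$ escapes the slow rates of nonparametric functional regression (Ferraty and Vieu 2006). Ling et al. (2020) proved that a $k$-nearest-neighbour ($k$NN) estimator of $\boldsymbol\beta$ is root-$n$ normal. They require $\sqrt n\,\phi^{-1}(k/n)^\alpha\to0$, where $\phi(\epsilon)$ is the order of the probability of a ball of radius $\epsilon$. This excludes curves with exponentially small ball probabilities, such as Brownian motion. It leaves open how well $\boldsymbol\beta$ can be estimated for a given design, and which feature of the design decides the matter.

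In finite dimension the subject is well developed. Robins et al. (2008, 2009) obtained the rate $n^{-4\alpha/(4\alpha+\dim)}\vee n^{-1/2}$ for closely related parameters; see McClean et al. (2024) for nearest neighbour procedures. Their lower bounds use many disjoint bumps, and a general design need not carry bumps of the right height. In the structure-agnostic theory, products of nuisance errors are shown to be unavoidable (Balakrishnan et al. 2023; Jin et al. 2025; Gu 2026; Hu and Simchi-Levi 2026). Those lower bounds range over unrestricted neighbourhoods or over a least favourable function class, so they do not give the rate for a specified class and design.

For the operator alone, entropy is the classical measure of difficulty (Yang and Barron 1999). Lower bounds with functional covariates are due to Mas (2012) and Meister (2016). Gaussian and product measures on Hilbert spaces are treated by Adcock et al. (2024, 2025) and Liu (2026).

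This paper treats $\boldsymbol\beta$ for all designs at once. At logarithmic rates, partial linearity squares the nonparametric rate and gives nothing more. The main step shows that an operator which is hard to estimate from a polynomially larger sample can be disguised as independent noise in a sample of size $n$. No coordinates, independence structure or small ball assumptions are needed.

The estimators are defined in Sect. 2 and the main results are stated in Sect. 3. Examples follow in Sect. 4 and comments in Sect. 5. All proofs are in Sect. 6.

## 2 Model and estimators

We observe $n\ge2$ independent copies $(Y_i,\mathbf X_i,\zeta_i)$ from (1.1). Write

$$g_0(x)=E(Y\mid\zeta=x),\quad g_j(x)=E(X_j\mid\zeta=x),\quad \boldsymbol\eta=\mathbf X-\mathbf g(\zeta),\quad \boldsymbol\Sigma=E\boldsymbol\eta\boldsymbol\eta^T,$$

with $\mathbf g=(g_1,\dots,g_p)^T$. Both estimators below are the projection of a vector $\widehat A^{-1}\widehat B$ onto the Euclidean unit ball. They are set to zero if $\widehat A$ is singular.

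The first depends on a weight $w:\mathcal F\to[0,1]$ and a finite set $\mathcal N$ of functions bounded by one. Let $n_1=\lfloor n/2\rfloor$. For a real response $V$, let $V^*$ be its truncation to $[-n^{1/4},n^{1/4}]$, and let $\widehat f_V$ minimize $\sum_{i\le n_1}w(\zeta_i)\{V_i^*-h(\zeta_i)\}^2$ over $h\in\mathcal N$. Put $\widehat g_j=\widehat f_{X_j}$ and $\widehat g_0=(1+\sqrt p)\widehat f_{Y/(1+\sqrt p)}$. With $\widetilde{\mathbf X}_i=\mathbf X_i-\widehat{\mathbf g}(\zeta_i)$ and $\widetilde Y_i=Y_i-\widehat g_0(\zeta_i)$, take

$$(\widehat A,\widehat B)=\frac1{n-n_1}\sum_{i>n_1}w(\zeta_i)\,\widetilde{\mathbf X}_i\,(\widetilde{\mathbf X}_i^T,\widetilde Y_i). \tag{2.1}$$

The second depends on disjoint cells $C_1,C_2,\dots\subset\mathcal F$ of positive probability, and compares curves lying in the same cell. With $K(x,y)=\sum_l1_{C_l}(x)1_{C_l}(y)/\mu(C_l)$, take

$$(\widehat A,\widehat B)=\frac1{n(n-1)}\sum_{i<j}K(\zeta_i,\zeta_j)(\mathbf X_i-\mathbf X_j)\big((\mathbf X_i-\mathbf X_j)^T,\;Y_i-Y_j\big). \tag{2.2}$$

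*Remark 1* Both forms are classical. The first is the estimator of Robinson (1988) with sample splitting (Chernozhukov et al. 2018). The second is a differencing estimator in the spirit of Yatchew (1997) and Robins et al. (2008). The work lies in choosing $w$, $\mathcal N$ and the cells from $\mu$. Unlike $k$NN neighbourhoods, the cells may have large diameter.

## 3 Asymptotic properties

### 3.1 Technical assumptions

Fix $\alpha\in(0,1]$. The semi-metric $d$ satisfies the triangle inequality, and hence so does $d_\alpha=d^\alpha$. For $0<\delta\le1$ let

$$\mathcal H_\delta=\{f:\mathcal F\to[-\delta,\delta]\;:\;|f(x)-f(y)|\le d_\alpha(x,y)\},\qquad\mathcal H=\mathcal H_1 .$$

For $s\in(0,1]$, let $\mathcal P(s)$ be the set of models (1.1) that satisfy the following.

- (A1) $\zeta$ has the given Borel law $\mu$.
- (A2) $m,g_1,\dots,g_p\in\mathcal H$ and $|\boldsymbol\beta|\le1$.
- (A3) $\varepsilon$ is independent of $(\mathbf X,\zeta)$, with $E\varepsilon=0$ and $E\varepsilon^2\le1$. Moreover $E(X_j^4\mid\zeta)\le16$ for all $j$.
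- (A4) The smallest eigenvalue of $\boldsymbol\Sigma$ is at least $s$.

The minimax error is

$$R_n(s)=\inf_{\widehat{\boldsymbol\beta}}\sup_{\mathcal P(s)}E|\widehat{\boldsymbol\beta}-\boldsymbol\beta|\le1,$$

where the estimator may depend on $\mu$ and $s$. A rate $r_n$ is *attainable* if $R_n(s)=O(r_n)$ for every $s$. It is *optimal* if, in addition, $\liminf R_n(s)/r_n>0$ for some $s$.

The $\epsilon$-entropy of a set is the logarithm of the least number of closed balls of radius $\epsilon$ that cover it. For $0<a<1$ define

$$\Psi_a(\delta)=\text{the }a\delta\text{-entropy of }\mathcal H_\delta\text{ in }L^2(\mu),\qquad \delta_a(N)=\inf\{\delta\in(0,1]:\Psi_a(\delta)\le N\},$$

with $\inf\emptyset=1$. The class $\mathcal H_\delta/\delta$ grows as $\delta$ decreases, so both functions are nonincreasing.

*Remark 2* Assumptions (A2)–(A4) are uniform versions of the smoothness, moment and identifiability conditions of Ling et al. (2020), with fewer moments. Their conditions on small balls and on the entropy of the set of curves are dropped. Both lower bounds below use only standard normal errors and $|X_j|\le2$.

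### 3.2 Main results

In Theorems 1 and 3, the constants do not depend on $\mathcal F$, $d$, $\alpha$ or $\mu$.

**Theorem 1**

(i) *For every $a\in(0,1)$ there are $s,c>0$ and $n_0$ such that*
$$R_n(s)\ge c\,\delta_a(n^6)^2\qquad(n\ge n_0).$$

(ii) *For every $s\in(0,1]$ there are $a\in(0,1)$ and $C$ such that*
$$R_n(s)\le C\{\delta_a(n^{1/32})^2+n^{-1/16}\}.$$
*This bound is achieved by estimators of the form (2.1).*

The powers of $n$ have not been optimized, because they play no role at logarithmic rates.

**Theorem 2** *Let $r_n>0$ be nonincreasing with $\inf_nr_{n^2}/r_n>0$. For every design $\mu$, the following are equivalent.*

(a) *The rate $r_n$ is attainable for $\boldsymbol\beta$.*

(b) *$\delta_a(n)^2=O(r_n)$ for every $a\in(0,1)$.*

(c) *In the model $Y=m(\zeta)+\varepsilon$ with independent standard normal errors, for every $\theta>0$ there are estimators $\widehat m_n$ and a constant $C$ such that, for a new curve $\zeta$ and all large $n$,*
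$$\sup_{m\in\mathcal H}P\big(|\widehat m_n(\zeta)-m(\zeta)|>C\sqrt{r_n}\big)\le\theta .$$

At faster rates the power of $n$ matters. Define

$$\rho_{n,a}=\inf_{N\ge n}\Big\{\delta_a(N)^2+\frac{\sqrt N}n\Big\}.$$

**Theorem 3**

(i) *For every $a\in(0,1)$ there are $s,c>0$ and $n_0$ such that $R_n(s)\ge c\,\rho_{n,a}/\log^2n$ for $n\ge n_0$.*

(ii) *For every $s\in(0,1]$ there are $a\in(0,1)$ and $C$ such that $R_n(s)\le C\rho_{n,a}\log^2n$. This bound is achieved by estimators of the form (2.2).*

*Remark 3* By Theorem 3, a rate $n^{-1/2}\log^Kn$ is attainable for some $K$ if and only if there is $K'$ such that $\delta_a(N)=O(N^{-1/4}\log^{K'}N)$ for every $a$. If $\delta_a(N)\asymp N^{-1/D}$, then $\rho_{n,a}\asymp n^{-4/(4+D)}\vee n^{-1/2}$. With $D=\dim/\alpha$, this is the finite-dimensional rate quoted in Sect. 1.

## 4 Examples

Write $\varphi_x(\epsilon)=\mu\{y:d(x,y)\le\epsilon\}$. Say that $\mu$ has *exponential type* $\gamma>0$ if the following two conditions hold.

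- For some $c>0$ and all small $\epsilon$, $\sup_x\varphi_x(\epsilon)\le\exp(-c\epsilon^{-\gamma})$.
- For every $\theta>0$ there is $C$ such that, for all small $\epsilon$, some set of probability at least $1-\theta$ has $\epsilon$-entropy at most $C\epsilon^{-\gamma}$.

**Corollary 1** *If $\mu$ has exponential type $\gamma$, then $(\log n)^{-2\alpha/\gamma}$ is attainable. Moreover $R_n(s)\ge c(\log n)^{-2\alpha(1+1/\gamma)}$ for some $s,c>0$ and all large $n$.*

The first rate is the square of the bias bound $\phi^{-1}(k/n)^\alpha$ in the $k$NN theory, for small $k$. For diffusion curves, $\gamma=2$ and the second rate is the true one.

**Corollary 2** *Let $\mathcal F=C[0,1]$ with the $L^q$ distance, $1\le q\le\infty$, and let $\mu$ be equivalent to Wiener measure. Then the optimal rate for $\boldsymbol\beta$ is $(\log n)^{-3\alpha}$.*

By Girsanov's theorem, this covers every diffusion $d\zeta_t=b(t,\zeta_t)\,dt+dW_t$ with $\zeta_0=0$ and bounded measurable drift.

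Thin balls alone do not rule out root-$n$ estimation.

**Proposition 1** *Let $\alpha=1$ and let $\phi$ be any positive nondecreasing function on $(0,1/4]$. There is a design on a compact subset of $(C[0,1],\|\cdot\|_\infty)$ such that $\varphi_x(\epsilon)\le\phi(\epsilon)$ for all $x$ in that subset and all $\epsilon\le1/4$, and for which $n^{-1/2}$ is attainable.*

## 5 Concluding remarks

The entropy $\Psi_a$ determines the attainable logarithmic rates exactly, and all other rates up to logarithmic factors. Three limits should be stated. First, Theorem 3 leaves a factor $\log^2n$ on each side, so it does not decide the exact boundary of root-$n$ estimability. Second, the estimators use $\mu$ and are not proposed as practical algorithms, although the lower bounds apply a fortiori when $\mu$ is unknown. Third, the lower bounds let the law of $\boldsymbol\eta$ vary with the curve, as Ling et al. (2020) allow. They do not cover the submodel with $\boldsymbol\eta$ independent of $\zeta$, where higher-order corrections can help (Jin et al. 2025).

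## 6 Proofs

In Sects. 6.1–6.4, $c$ and $C$ denote positive constants that depend only on $p,a,s,\theta$, and "Lipschitz" refers to $d_\alpha$. We write $\|f\|_w^2=\int f^2w\,d\mu$. Centres of covering balls are always truncated to the range of the class being covered.

Several tools are borrowed. Lemma 1 uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Lemma 2 constructs an exchangeable pair in the sense of Stein (1986). Lemma 3 is modeled on the passage from bounds in measure to bounds off a small set (Nikishin 1970). Lemma 4 combines recursive sparse cuts (Kannan et al. 2004) with the concentration argument of Gromov and Milman (1983).

### 6.1 Some technical lemmas

For $0<\tau\le1/2$ write $[t]=\tau\lfloor t/\tau\rfloor$. Let $f$ be a random operator with finitely many values in $\mathcal H$, independent of the curves. Call $f$ *$(n,\tau)$-white* if the laws of

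$$(\zeta_i,[f(\zeta_i)])_{i\le n}\quad\text{and}\quad(\zeta_i,[f^{(i)}(\zeta_i)])_{i\le n}$$

are within $\tau$ in total variation, where the $f^{(i)}$ are independent copies of $f$. This distance is the mean of the conditional distance given the curves. So for $K$ independent white operators, the simultaneous replacement by independent copies costs at most $K\tau$.

**Lemma 1** *There is an absolute constant $C_0$ with the following property. If the $\epsilon$-entropy of $\mathcal G\subset\mathcal H$ for $\|\cdot\|_w$ exceeds $C_0n^2\tau^{-3}$, then there is an $(n,\tau)$-white $f$ with values in $\mathcal G$ and*
$$\int\operatorname{Var}f(x)\,w(x)\,\mu(dx)\ge\epsilon^2/4 .$$

*Proof* On $[-1,1]$ the rounding takes at most $Q=3/\tau$ values. Let $T=\lceil8n^2\tau^{-2}\log Q\rceil$. For a suitable $C_0$, there is a finite $\mathcal G_0\subset\mathcal G$ with at least $4Q^T$ elements at mutual distances greater than $\epsilon$.

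Let $f$ be uniform on $\mathcal G_0$, and put $Z_t=[f(\zeta_t)]$ for an infinite sample of curves. Let $h_t$ be the conditional Shannon entropy of $Z_{t+1}$ given $Z_1,\dots,Z_t$ and all the curves. By exchangeability, $\log Q\ge h_0\ge h_1\ge\dots\ge0$.

Under the same conditioning, the mean Kullback–Leibler divergence of the law of $(Z_{t+1},\dots,Z_{t+n})$ from the product of its marginals is

$$\sum_{i=0}^{n-1}(h_t-h_{t+i})\le n(h_t-h_{t+n}).$$

The right side sums over $0\le t<T$ to at most $n^2\log Q$. Hence it is at most $\tau^2/8$ for some $t<T$. By Pinsker's and Jensen's inequalities, the corresponding mean total variation is at most $\tau/4$. Therefore the posterior law of $f$ given $(\zeta_i,Z_i)_{i\le t}$ is $(n,\tau)$-white with probability at least $3/4$.

This posterior is uniform on one class of a partition of $\mathcal G_0$ into at most $Q^t$ classes. The class is a singleton with probability at most $Q^t/|\mathcal G_0|\le1/4$. So some posterior is white and is uniform on at least two elements. Two independent draws from it satisfy $E\|f-f'\|_w^2\ge\epsilon^2/2$, which is the claim. □

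**Lemma 2** *Let $U$ have an even density $\kappa$ with $\kappa\ge\|\kappa\|_\infty/2$ on $[-v,v]$. Let $k$ be an odd positive integer. Let $\chi$ be an odd measurable function that vanishes unless $v/2\le|u|\le v$ and satisfies $0\le\chi\le1/(16k)$ on $[0,\infty)$. Then there is an exchangeable pair $(U,U')$ such that $X=k(U-U')/(2v)$ satisfies*
$$|X|\le1,\qquad E(X\mid U)=\chi(U),\qquad EX^2\ge k\int_{v/2}^v\chi\kappa .$$

*Proof* For $y\in[v/2,v]$ consider the path with vertices $iy/k$, where $i$ is odd and $|i|\le k$. Let $\Gamma_y$ give unit mass to each of its $2k$ ordered pairs of adjacent vertices. Define the symmetric measure

$$\Gamma=\int_{v/2}^v\frac vy\,\chi(y)\kappa(y)\,\Gamma_y\,dy .$$

Its first marginal is supported in $[-v,v]$. At $u\neq0$, with $z=k|u|/v$, its density is at most

$$4\|\chi\|_\infty\|\kappa\|_\infty\sum_{z\le i\le2z}\frac ki\le8k\|\chi\|_\infty\|\kappa\|_\infty\le\|\kappa\|_\infty/2 .$$

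We can thus add mass on the diagonal to obtain a symmetric probability with marginal density $\kappa$. Take it as the law of $(U,U')$.

On the support of $\Gamma_y$ we have $|X|=y/v\in[1/2,1]$. This gives the first and third claims. For bounded $h$, the sum along each path telescopes, so

$$E\{Xh(U)\}=\int_{v/2}^v\chi(y)\kappa(y)\{h(y)-h(-y)\}\,dy=E\{\chi(U)h(U)\}.\qquad\square$$

The entropy $\Psi_a$ only involves operators of small amplitude. The next lemma shows that it controls all of $\mathcal H$ once a small fixed part of the design is given up.

**Lemma 3** *Let $0<\theta<1$, $a^2\le\theta/128$ and $N\ge1$. If $\Psi_a(\delta)\le N$, there is $w:\mathcal F\to[0,1]$ with $\int w\,d\mu\ge1-\theta$ such that the $17\delta$-entropy of $\mathcal H$ for $\|\cdot\|_w$ is at most $CN^2\delta^{-6}$.*

*Proof* Let $M=\lceil32(N+2)/\theta\rceil$ and $\tau=\delta^2/8$. Suppose that the entropy exceeds $C_0M^2\tau^{-3}$ for every admissible $w$. We derive a contradiction.

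*Step 1: a sequence of white operators.* Start with $w_1=1$. As long as $\int w_l\,d\mu\ge1-\theta$, take an $(M,\tau)$-white $f_l$ from Lemma 1, with weight $w_l$, and an independent copy $f_l'$. Different steps use independent randomness. The operator $z_l=(f_l-f_l')/2\in\mathcal H$ is symmetric in law, and $E\|z_l\|_{w_l}^2\ge36\delta^2$. Put

$$G(j)=\int P(|z_l(x)|>2j\delta)\,w_l(x)\,\mu(dx),\qquad j\ge0 .$$

Some $j$ satisfies $G(j)\ge\delta^2$ and $G(j+1)\ge G(j)/2$. Otherwise induction gives $G(j)\le\max(2^{-j},\delta^2)$, and then

$$E\|z_l\|_{w_l}^2\le4\delta^2\sum_{0\le j<1/(2\delta)}(2j+1)G(j)\le4\delta^2(6+9/4)=33\delta^2 .$$

For such a $j$, set $t_l=2j\delta$ and $w_{l+1}(x)=w_l(x)P(|z_l(x)|\le t_l)$. Each step lowers $\int w_l\,d\mu$ by at least $\delta^2$. The process therefore stops after $K\le\delta^{-2}$ steps, with $\int w_{K+1}\,d\mu<1-\theta$.

*Step 2: combining them.* Let $F_{K+1}=0$. For $l=K,\dots,1$, let $F_l$ be the truncation to $[-\delta,\delta]$ of

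$$\operatorname{median}(z_l-t_l-\delta,\;F_{l+1},\;z_l+t_l+\delta).$$

Medians and truncations do not increase Lipschitz constants, so $F=F_1$ belongs to $\mathcal H_\delta$. It is an odd function of $(z_l)$, hence symmetric in law.

If $|z_l(x)|\le t_l$, then $F_l(x)=F_{l+1}(x)$. If $|z_l(x)|>t_l+2\delta$, then $|F_l(x)|=\delta$. Splitting according to the first $l$ with $|z_l(x)|>t_l$ gives

$$\int P(|F(x)|=\delta)\,\mu(dx)\ge\frac12\sum_{l\le K}\int(w_l-w_{l+1})\,d\mu\ge\theta/2 . \tag{6.1}$$

*Step 3: the contradiction.* Let $\bar F$ be computed like $F$ from the rounded values $[f_l],[f_l']$. Then $|F-\bar F|\le\tau\le\delta/4$. Fix an $a\delta$-net of $\mathcal H_\delta$ with at most $e^N$ elements. Let $\mathcal E$ be the event that, for some $h$ in the net, at most $\theta M/8$ indices $i\le M$ satisfy $|\bar F(\zeta_i)-h(\zeta_i)|\ge3\delta/4$.

For the $h$ nearest to $F$ we have $\mu(|F-h|\ge\delta/2)\le4a^2$. Markov's inequality gives $P(\mathcal E)\ge1-32a^2/\theta\ge3/4$.

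Now use an independent copy of $F$ at each curve. For fixed $h$, symmetry and (6.1) show that the indices are counted independently, each with probability at least $\theta/4$. Chernoff's bound gives $P(\mathcal E)\le e^{N-\theta M/32}\le1/4$.

By whiteness, these two probabilities differ by at most $2K\tau\le1/4$. This is a contradiction. □

**Lemma 4** *Let $\delta>0$, $J\ge2$ and $0<\theta<1$. Up to a set of probability at most $2\theta$, $\mathcal F$ is a finite disjoint union of sets at mutual $d_\alpha$-distances at least $\delta$, of two kinds:*

- *small sets, of probability at most $1/J$;*
- *at most $J$ cells $C_l$, with $\operatorname{Var}(f(\zeta)\mid\zeta\in C_l)\le C\delta^2\log^2J$ for all $f\in\mathcal H$.*

*Proof* By separability, finitely many disjoint Borel sets of positive probability and $d_\alpha$-diameter at most $\delta$ cover probability at least $1-\theta$. Regard them as the vertices of a graph, weighted by $\mu$. Join two of them when their distance is less than $\delta$. Put $\lambda=\theta/\log_2(2J)$.

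Start with one group containing all vertices. Suppose a group $V$ with $\mu(V)>1/J$ has a nonempty subset $S$ with $\mu(S)\le\mu(V)/2$, whose set $\partial S$ of neighbours in $V\setminus S$ satisfies $\mu(\partial S)<\lambda\mu(S)$. Then delete $\partial S$, and replace $V$ by $S$ and $V\setminus(S\cup\partial S)$.

This process terminates, and no edge joins two final groups. A vertex belongs to the set $S$ at most $\log_2(2J)$ times, because the mass of its group is at least halved each time. The deleted mass is therefore at most $\lambda\log_2(2J)=\theta$.

Let $V$ be a final group with $\mu(V)>1/J$; there are at most $J$ of these. Evaluate $f\in\mathcal H$ at one point of each vertex. This changes $f$ by at most $\delta$, and adjacent values differ by at most $3\delta$. Let $S_t$ be the set of vertices of $V$ whose value exceeds a weighted median by more than $3t\delta$. Then $\mu(S_0)\le\mu(V)/2$ and $S_{t+1}\cup\partial S_{t+1}\subset S_t$. Hence $\mu(S_t)\le(1+\lambda)^{-t}\mu(V)$. The lower tail is treated in the same way, so the variance is at most $C\delta^2/\lambda^2$. □

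**Lemma 5** *Suppose finitely many sets $E_j$ have mutual $d_\alpha$-distances at least $2\delta$, probabilities at most $1/J$, and total probability at least $\theta$. If $\delta\le1$ and $a^2<\theta/4$, then $\Psi_a(\delta)\ge\theta J/8$.*

*Proof* For independent random signs $S_j$, the operator $f=\sum_jS_j(\delta-d_\alpha(\cdot,E_j))_+$ belongs to $\mathcal H_\delta$. Fix $h\in L^2(\mu)$. For at least one value of $S_j$ we have $\int_{E_j}(f-h)^2d\mu\ge\delta^2\mu(E_j)$. By Hoeffding's inequality,

$$P\big(\|f-h\|_{L^2(\mu)}^2\le\theta\delta^2/4\big)\le e^{-\theta J/8}.$$

So at least $e^{\theta J/8}$ balls of radius $a\delta$ are needed. □

**Lemma 6**

(i) *Let $\mathcal N$ be an $\epsilon$-net of $\mathcal H$ for $\|\cdot\|_w$, and put $e_n=\epsilon^2+n^{-1/4}(1+\log|\mathcal N|)^{1/2}$. If $EV^2\le C$ and $E(V\mid\zeta)=f(\zeta)$ with $f\in\mathcal H$, then $E\|\widehat f_V-f\|_w^2\le Ce_n$. If $\int w\,d\mu\ge1-s/(8p)$, the estimator (2.1) has mean error at most $Ce_n$ on $\mathcal P(s)$.*

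(ii) *Suppose at most $J$ cells cover probability at least $1-s/(8p)$, and every $f\in\mathcal H$ has conditional variance at most $\epsilon^2$ on each cell. Then the estimator (2.2) has mean error at most $C(\epsilon^2+n^{-1/2}+\sqrt J/n)$ on $\mathcal P(s)$.*

*Proof* For any symmetric $A\succeq(s/2)I$,

$$|\widehat{\boldsymbol\beta}-\boldsymbol\beta|\le C\big(|\widehat B-\widehat A\boldsymbol\beta|+\|\widehat A-A\|\big). \tag{6.2}$$

To see this, distinguish whether or not $\|\widehat A-A\|\le s/4$. Since $E(\boldsymbol\eta\boldsymbol\eta^T\mid\zeta)\preceq4pI$, we also have

$$E\{w(\zeta)\boldsymbol\eta\boldsymbol\eta^T\}\succeq(s/2)I\quad\text{whenever}\quad\int w\,d\mu\ge1-s/(8p). \tag{6.3}$$

(i) The estimator $\widehat f_V$ minimizes the average of $w(h^2-2hV^*)$. Since $E|V-V^*|\le Cn^{-1/4}$, this average has mean $\|h-f\|_w^2-\|f\|_w^2+O(n^{-1/4})$. Its terms are bounded by $3n^{1/4}$, so Hoeffding's maximal inequality gives the first claim.

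Now condition on the first half of the sample, and put $\mathbf u=\mathbf g-\widehat{\mathbf g}$ and $u_0=g_0-\widehat g_0$. By (6.3), the mean $A$ of $\widehat A$ satisfies $A\succeq(s/2)I$. The mean of $\widehat B-\widehat A\boldsymbol\beta$ is $\int w\,\mathbf u\,(u_0-\mathbf u^T\boldsymbol\beta)\,d\mu$. All entries have variance at most $C/n$. Apply (6.2), the Cauchy–Schwarz inequality and the first claim.

(ii) By (6.3), applied to the indicator of the union of the cells,

$$E\widehat A=\sum_l\mu(C_l)\operatorname{Cov}(\mathbf X\mid C_l)\succeq(s/2)I .$$

Also $E(\widehat B-\widehat A\boldsymbol\beta)=\sum_l\mu(C_l)\operatorname{Cov}(\mathbf g,m\mid C_l)$, which is $O(\epsilon^2)$.

The entries of $\widehat A$ and $\widehat B-\widehat A\boldsymbol\beta$ are $U$-statistics. Since $\int K(x,y)\mu(dy)\le1$, their first projections have bounded second moments. Since $EK(\zeta_1,\zeta_2)^2\le J$, their kernels have second moments at most $CJ$. Their variances are thus at most $C(1/n+J/n^2)$, and (6.2) concludes. □

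### 6.2 Proof of Theorem 1

For the lower bounds it suffices to take $p=1$. Further covariates can be independent random signs with zero coefficients.

*Proof of (i)* Let $0<\delta<\delta_a(n^6)$, so that $\Psi_a(\delta)>n^6$. Put $L=\lceil n\log n\rceil$ and $\tau=1/(L\log n)$. For large $n$ we have $C_0n^2\tau^{-3}\le n^6$. Lemma 1 then gives an $(n,\tau)$-white $f\in\mathcal H_\delta$ whose standard deviation $\sigma(x)$ satisfies $\int\sigma^2d\mu\ge a^2\delta^2/4$.

The function $\sigma$ is 1-Lipschitz and at most $\delta$. Define

$$b(x)=\min\Big\{1,\Big(\frac{8\sigma(x)}{a\delta}-1\Big)_+\Big\}.$$

Then $\mu(b=1)\ge a^2/8$, and $\sigma>a\delta/8$ wherever $b>0$.

*Step 1: smoothing the marginal laws.* With independent copies $f_l,f_l'$ of $f$, let

$$m=\sum_{l\ge1}\frac{f_l-f_l'}{4l^2}\in\mathcal H_\delta .$$

Fix $x$ with $b(x)>0$. The characteristic function of $m(x)/\delta$ is a product of factors in $[0,1]$. Apply $\cos u\le1-u^2/3$, valid for $|u|\le1$, to the factors with $l^2\ge|t|$. For $|t|\ge1$ this bounds the product by

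$$\exp\Big(-ct^2\sum_{l^2\ge|t|}l^{-4}\Big)\le\exp(-c|t|^{1/2}).$$

Hence $m(x)/\delta$ has an even density, maximal at zero, with derivative bounded by $C$. This density is supported in $[-1,1]$, so its maximum is at least $1/2$. For any sufficiently small $c_1\le a$ and $v=c_1\delta$, the density $\kappa_x$ of $m(x)$ therefore satisfies

$$\kappa_x\ge\|\kappa_x\|_\infty/2\ge1/(4\delta)\quad\text{on }[-v,v].$$

*Step 2: an ideal law.* Let $\chi_0$ be the odd function equal to $(v/4-|u-3v/4|)_+$ for $u\ge0$, and set

$$g(x)=b(x)\chi_0(m(x))/12 .$$

Its Lipschitz constant is at most $(1+2c_1/a)/12$, and $|g|\le v/48$. Thus $g\in\mathcal H$. Choose an odd $k\in[1/v,3/v]$ and put $\Delta=v/k\ge v^2/3$.

At a curve $x$ with $b(x)>0$, apply Lemma 2 to $U=m(x)$ and $\chi=b(x)\chi_0/12$. If $b(x)=0$, put $U'=U=m(x)$ and $X=0$. With an independent standard normal $\varepsilon$, let

$$Y=-\Delta X+U+\varepsilon=(U+U')/2+\varepsilon .$$

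Let $P^*$ be the law of $n$ independent observations generated in this way, with a new copy of $m$ for each. By exchangeability, $P^*$ is invariant when the signs of all the $X_i$ are changed.

Where $b=1$, Lemma 2 gives $E(X^2\mid\zeta)\ge c_1/768$. So $EX^2\ge4s$ under $P^*$, where $s$ is an absolute multiple of $a^2c_1$. Fix $c_1$ so small that $g^2\le(c_1/48)^2\le s$.

*Step 3: realizing the ideal law with one operator.* Let $\Lambda(x)=([f_l(x)],[f_l'(x)])_{l\le L}$. Let $\bar m(\Lambda(x))$ be the corresponding rounded partial sum. For large $n$ it is within $1/L$ of $m(x)$.

In Step 2, take $X$ conditionally independent of $\Lambda(x)$ given $m(x)$. Let $K_x(\cdot\mid\ell)$ be the resulting law of $X$ given $\Lambda(x)=\ell$. For every realization of the operators, the mean of $K_x(\cdot\mid\Lambda(x))$ is within $2/L$ of $g(x)$. Mixing this law with a point mass at $2$ or $-2$, of weight at most $2/L$, makes its mean exactly $g(x)$.

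Use the corrected law for $X$ given $\zeta=x$, and let $Y=-\Delta X+m(\zeta)+\varepsilon$. Each realization defines a model satisfying (A1)–(A3), with $\beta=-\Delta$. Let $P$ be the law of $n$ observations, averaged over realizations.

We pass from $P$ to $P^*$ in three moves.

1. Remove the correction and replace $m$ by $\bar m$. This costs at most $3n/L$ in total variation. The data are now obtained by applying a fixed Markov kernel to each $(\zeta_i,\Lambda(\zeta_i))$.
2. Use independent copies of $\Lambda$ at the $n$ curves. By whiteness, this costs at most $2L\tau$.
3. Replace each $\bar m$ by the corresponding $U$ of the ideal model. This costs at most $n/L$.

Thus $P$ is within $O(1/\log n)$ of $P^*$.

*Step 4: conclusion.* By Chebyshev's inequality, $n^{-1}\sum X_i^2\ge3s$ with probability tending to one under $P^*$, and hence under $P$. Given the realization, the same average is within $s$ of its expectation with probability tending to one, uniformly. So with probability tending to one, the realization has $EX^2\ge2s$. It then has $\Sigma=EX^2-Eg(\zeta)^2\ge s$ and belongs to $\mathcal P(s)$.

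Changing the sign of $X$ gives models with regression $-g$ and slope $+\Delta$. Their mixture $P'$ is also within $O(1/\log n)$ of $P^*$. For any estimator,

$$\sup_{\mathcal P(s)}E|\widehat\beta-\beta|\ge\frac\Delta2\big\{P(\widehat\beta\ge0)+P'(\widehat\beta<0)-o(1)\big\}\ge\frac\Delta2\{1-o(1)\}.$$

The remainders depend only on $a$ and $n$, and $\Delta\ge c\delta^2$. Let $\delta\uparrow\delta_a(n^6)$. □

*Proof of (ii)* Take $\theta=s/(8p)$, $a^2=\theta/128$ and $N=n^{1/32}$. The bound is trivial if $\delta_a(N)=1$. Otherwise let $\max\{\delta_a(N),1/N\}<\delta\le1$. Lemma 3 gives a weight $w$ and a $17\delta$-net with $\log|\mathcal N|\le CN^8=Cn^{1/4}$. By Lemma 6(i), the mean error is at most $C(\delta^2+n^{-1/8})$. Choose $\delta$ within a factor two of its lower limit. □

### 6.3 Proof of Theorem 2

The assumption on $r_n$ implies that $r_{\lfloor n^t\rfloor}\asymp r_n$ for every fixed $t>0$. It also implies that $r_n$ is bounded below by a multiple of a negative power of $\log n$. Theorem 1 and the monotonicity of $\delta_a$ therefore give the equivalence of (a) and (b).

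Assume (b), and let $0<\theta<1$. As in the proof of Theorem 1(ii), Lemmas 3 and 6(i) give a weight with $\int w\,d\mu\ge1-\theta/2$ and an estimator with $E\|\widehat m_n-m\|_w^2=O(r_n)$, uniformly in $m$. Then (c) follows from

$$P(|\widehat m_n(\zeta)-m(\zeta)|>t)\le\theta/2+t^{-2}E\|\widehat m_n-m\|_w^2 .$$

Assume (c) with $\theta=a^2/64$, and let $0<\delta<\delta_a(10n)$. Then $\mathcal H_\delta$ contains more than $e^{10n}$ operators at mutual $L^2(\mu)$-distances greater than $a\delta$. The Kullback–Leibler divergences between the corresponding samples are at most $2n$. By Fano's inequality, every estimator has maximal squared risk at least $a^2\delta^2/8$ on $\mathcal H_\delta$.

The estimator in (c), truncated to $[-\delta,\delta]$, has squared risk at most $O(r_n)+4\theta\delta^2$. Hence $\delta_a(10n)^2=O(r_n)$, which gives (b). □

### 6.4 Proof of Theorem 3

*Proof of (i)* Write $\rho=\rho_{n,a}\le2$. The submodel with $m=0$, a random sign $X$ and normal errors gives $R_n(s)\ge cn^{-1/2}$. So assume $\rho>3n^{-1/2}$, and put $N=(n\rho/3)^2\in[n,n^2]$. Then $\delta_a(N)^2\ge2\rho/3$, so $\Psi_a(\delta)>N$ for $\delta=(\rho/2)^{1/2}$.

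*Step 1: many small separated sets.* Apply Lemma 4 with $\theta=a^2/4$, $J=N/\log(9/a)$ and separation $\delta'=c\delta/\log n$. Choose $c$ so that the cell variances are at most $a^2\delta^2/16$.

Suppose the small sets had total probability below $\theta$. Approximate $f\in\mathcal H_\delta$ by its cell means, rounded towards zero to multiples of $a\delta/4$, and by zero off the cells. The squared error is at most $(a^2/8+3\theta)\delta^2\le a^2\delta^2$. There are at most $(9/a)^J=e^N$ such approximations, contradicting $\Psi_a(\delta)>N$.

So the small sets $E_j$ have total probability at least $\theta$. Their neighbourhoods $O_j=\{d_\alpha(\cdot,E_j)<\delta'/2\}$ are disjoint. Discard the indices with $\mu(O_j)>2/(\theta J)$. There are at most $\theta J/2$ of them, so the remaining $E_j$ have total probability at least $\theta/2$.

*Step 2: two priors.* Let $v^2=c_2\min(\delta'^2,\sqrt J/n)$, where $c_2\le1/64$ is small. Put $k=\lceil1/v\rceil$ and $\Delta=v/k\in[v^2/2,v^2]$. Define

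$$u_j=\min\{1,(2-4d_\alpha(\cdot,E_j)/\delta')_+\},\qquad b_j=(1-4d_\alpha(\cdot,E_j)/\delta')_+,\qquad\omega(t)=\tfrac12\cos^2\fr{\pi t}{2k+1}.$$

Draw independent $I_j$, uniform on $\{-k,\dots,k\}$, and let $m=\Delta\sum_jI_ju_j$. Under hypothesis $\pm$, take $\beta=\pm\Delta/2$, standard normal errors, and

$$P(X=\xi\mid\zeta=x)=b_j(x)\,\omega(I_j\pm\xi/2)\qquad(\xi\in\{-1,1\},\ x\in O_j).$$

In all other cases $X=0$.

Since $\|\omega'\|_\infty\le v$, both $m$ and $g$ are bounded by $v$ and have Lipschitz constant at most $8v/\delta'\le1$. The contribution of $\bigcup_jE_j$ to $EX^2$ has prior mean at least $\theta/4$ and prior variance at most $1/J$. For small $c_2$, the models therefore lie in $\mathcal P(\theta/16)$ with prior probability tending to one.

*Step 3: distance between the mixtures.* Condition on the curves. Observations in different $O_j$ are independent under each mixture. Those outside all $O_j$ have the same law under both hypotheses.

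If $O_j$ contains exactly one curve, the two laws agree. This is clear on $\{X=0\}$. On $\{X=\xi\}$ with $\xi\ne0$, we have $u_j=1$, and $Y-\varepsilon=\Delta t$ has weight $b_j\omega(t)/(2k+1)$ for each half-integer $|t|\le k+1/2$. This holds under either hypothesis, because $\omega(\pm(k+1/2))=0$.

Suppose $O_j$ contains $\nu\ge2$ curves. Write $H^2$ for the squared Hellinger distance, and $\mathcal T(P,Q)=\int(dP-dQ)^2/(dP+dQ)$. Then $H^2\le\mathcal T\le2H^2$. By convexity we may condition on $|I_j|=i$.

Removing $\beta X$ from the responses changes each law by at most $C\nu\Delta^2$ in $H^2$. Since $\omega$ is even, the two laws then become

$$\tfrac12(Q_+\otimes G_++Q_-\otimes G_-)\quad\text{and}\quad\tfrac12(Q_-\otimes G_++Q_+\otimes G_-).$$

Here $Q_\pm$ are the laws of the covariates under hypothesis $+$ when $I_j=\pm i$, and $G_\pm$ are the corresponding normal laws of the responses. The difference and the sum of the two mixtures both factorize. Their $\mathcal T$-distance is therefore $\tfrac12\mathcal T(Q_+,Q_-)\mathcal T(G_+,G_-)$.

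The function $\sqrt\omega$ has slope at most $C/k$, and $P(X=0)$ is the same under $Q_+$ and $Q_-$. Hence $\mathcal T(Q_+,Q_-)\le C\nu v^2$. Also $\mathcal T(G_+,G_-)\le C\nu v^2$. The contribution of $O_j$ to $H^2$ is thus at most $C\nu(\nu-1)v^4$.

Summing over $j$ and averaging over the curves gives

$$H^2\le Cv^4n^2\sum_j\mu(O_j)^2\le Cv^4n^2/J\le1/4$$

for small $c_2$. The testing inequality in Step 4 of Sect. 6.2 yields $R_n(\theta/16)\ge cv^2\ge c\rho/\log^2n$. □

*Proof of (ii)* Take $\theta=s/(24p)$ and $a^2=\theta/5$. Since the error is bounded, it suffices to consider $n\le N\le n^2$ with $\delta_a(N)<1$. Let $\delta_a(N)<\delta\le1$, and apply Lemma 4 with separation $2\delta$ and $J=9N/\theta$.

By Lemma 5, the small sets have total probability below $\theta$. The cells thus cover probability at least $1-3\theta=1-s/(8p)$. Lemma 6(ii) bounds the mean error by $C(\delta^2\log^2n+\sqrt N/n)$. Minimize over $\delta$ and $N$. □

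### 6.5 Proofs for Section 4

Constants may now depend on the design and on $\alpha$.

*Proof of Corollary 1* For the upper bound, cover probability $1-s/(8p)$ by at most $n$ balls of radius $C(\log n)^{-1/\gamma}$. Make them disjoint and apply Lemma 6(ii).

For the lower bound we use ball growing (Leighton and Rao 1999). Cover probability $3/4$ by $M\le\exp(C\epsilon^{-\gamma})$ balls $B(x_j,\epsilon)$, and let $k=\lceil\log_2(4M)\rceil$. Treat the centres in turn, writing $A$ for the part of $\mathcal F$ not yet deleted.

If $\mu(A\cap B(x_j,\epsilon))\le1/(4M)$, delete this ball. Otherwise the mass cannot more than double $k$ times, so some $r=\epsilon(1+i/k)$ with $0\le i<k$ satisfies

$$\mu(A\cap B(x_j,r+\epsilon/k))\le2\mu(A\cap B(x_j,r)).$$

In that case put $E_j=A\cap B(x_j,r)$ and delete the larger ball.

Probability at least $3/4$ is deleted, of which at most $1/4$ in steps of the first kind. So the $E_j$ have total probability at least $1/4$. They have mutual $d$-distances at least $\epsilon/k\ge c\epsilon^{1+\gamma}$, and probabilities at most $\exp(-c\epsilon^{-\gamma})$. Take $\epsilon$ to be a small multiple of $(\log N)^{-1/\gamma}$. For large $N$, Lemma 5 gives

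$$\delta_{1/5}(N)\ge c(\log N)^{-\alpha(1+1/\gamma)}. \tag{6.4}$$

Theorem 1(i) concludes. □

*Proof of Corollary 2* If $\mu\ll\mu_0$ and $|f|\le2\delta$, then for every $K$,

$$\int f^2d\mu\le K\int f^2d\mu_0+4\delta^2\mu(d\mu/d\mu_0>K).$$

Hence for every $a$ there is $a'$ such that $\Psi_a^\mu\le\Psi_{a'}^{\mu_0}$. Using this in both directions, it suffices to bound the entropy under Wiener measure.

Wiener measure has exponential type 2 for every $q$. Indeed, all $L^1$ balls of small radius $\epsilon$ have probability at most $\exp(-c\epsilon^{-2})$, by Anderson's inequality and the centred estimate (Li and Shao 2001). Also, the least mean uniform distance from Brownian motion to a set of $M$ curves is $O((\log M)^{-1/2})$ (Dereich et al. 2003). So (6.4) gives the lower bound.

For the upper bound it suffices to treat $q=\infty$, which has the largest Hölder class. We shall prove

$$\Psi_a(\delta)\le\exp(C\delta^{-2/(3\alpha)}). \tag{6.5}$$

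The argument is an influence bound in the manner of Friedgut (1998) and Austin (2016).

Let $h=\delta^{1/\alpha}$ and $f\in\mathcal H_\delta$. Choose $C$ with $t^\alpha\le a/2+Ct$ for all $t\ge0$. The function

$$u(x)=\inf_y\{f(y)/\delta+C\|x-y\|_\infty/h\}$$

satisfies $|u|\le1$ and $|u-f/\delta|\le a/2$. It has Lipschitz constant $C/h$ for the uniform norm.

Write Brownian motion in its Schauder expansion $\sum_{j\ge0}\sum_i\xi_{ji}e_{ji}$, with independent standard normal $\xi_{ji}$. Level $j$ has at most $2^j$ functions, with disjoint open supports and uniform norms at most $2^{-j/2}$. Therefore $\sum_i|\partial_{ji}u|\le C2^{-j/2}/h$ almost everywhere.

Let $P_t$ be the Ornstein–Uhlenbeck semigroup acting on $\xi_{ji}$ alone. Rotating $\xi_{ji}$ towards an independent copy through the angle $\arccos e^{-t}$ shows that $E|u-P_tu|\le C\sqrt t\,E|\partial_{ji}u|$. Let $u_\nu$ be the coefficients of $u$ in the orthonormal Hermite basis. Since $|u|\le1$,

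$$\sum_\nu u_\nu^2(1-e^{-t\nu_{ji}})=E\{u(u-P_tu)\}\le C\sqrt t\,E|\partial_{ji}u| .$$

Integrate against $t^{-5/4}dt$ on $(0,1]$ and sum over $i$. With $D=h^{-2/3}$ and $j_0=\lceil\log_2D\rceil$, this gives

$$\sum_\nu u_\nu^2\sum_i\nu_{ji}^{1/4}\le CD\,2^{(j_0-j)/2}.$$

Put $\lambda_j=2^{j-j_0}$ for $j\le j_0$ and $\lambda_j=1+j-j_0$ for $j>j_0$. Let $\ell(\nu)=\sum_{j,i}\lambda_j\nu_{ji}^{1/4}$. Then $\sum_\nu u_\nu^2\ell(\nu)\le CD$. So $u$ is within $a/4$ of its projection onto the indices with $\ell(\nu)\le C'D$. Moreover,

$$\log\sum_\nu e^{-\ell(\nu)}\le\sum_j2^j\log\sum_{r\ge0}e^{-\lambda_jr^{1/4}}\le C\sum_{j\le j_0}2^j(1+j_0-j)+C\sum_{j>j_0}2^je^{j_0-j}\le CD .$$

The projection therefore lies in the unit ball of a fixed space of dimension at most $e^{CD}$. An $a/4$-net of that ball proves (6.5). Thus $\delta_a(n)^2=O((\log n)^{-3\alpha})$, and Theorem 2 concludes. □

*Proof of Proposition 1* Take cubes $\{0,1\}^{D_i}$ with uniform measure and normalized Hamming distance, where $D_{i+1}\ge2^{8D_i}$. Group them into consecutive blocks of sizes $1,2,3,\dots$. Let $(\Omega_j,d_j)$ be the disjoint union of the $j$ cubes in block $j$, with equal weights and with distinct cubes at distance one.

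Give $\prod_j\Omega_j$ the product measure and the distance $\sup_jd_j/j!$. This space is compact, and it embeds isometrically in $C[0,1]$ by the Banach–Mazur theorem.

By Hoeffding's inequality, a ball of radius at most $1/(4\,j!)$ has probability at most $e^{-D/8}$, where $D$ is the least dimension in block $j$. Choose the dimensions so that this is at most $\phi(1/(4(j+1)!))$. The small ball bound follows.

Given $n$, call a cube small if $2^{8D_i}\le n$ and large if $D_i\ge n$. At most one cube is neither. Discard the points that have a coordinate in it. Their probability tends to zero with $n$.

Let $j_n$ be the largest $j$ with $j!\le n^{1/4}$. Define a cell by specifying, at each level $j\le j_n$, which cube is used and, if it is small, the position within it. There are at most $n^{1/4}\cdot n^{1/4}$ cells.

Freezing the levels above $j_n$ changes $f\in\mathcal H$ by at most $n^{-1/4}$. Within a cell, the remaining variables are independent bits of large cubes. By the Efron–Stein inequality, they contribute variance at most $\sum_{D_i\ge n}1/D_i\le2/n$. All cell variances are thus $O(n^{-1/2})$, and Lemma 6(ii) gives $R_n(s)=O(n^{-1/2})$ for every $s$. □
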